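# Outrunning the Chain: Optimal Variance Estimation from the Checkpoints of One Private Run

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately one run of a differentially private (DP) training algorithm can estimate the variance of its own final prediction. For Langevin dynamics on strongly convex losses, Shejwalkar et al. bounded the bias of the sample variance of well-separated checkpoints. Let $N$ be the training time left after a logarithmic burn-in. We show that every such sample variance has worst-case bias $\Omega(e^{-N/2})$. We then give an explicit estimator with vanishing variance and bias $e^{-(\pi/2-o(1))N}$, although the run itself mixes only at rate $e^{-N}$. The exponent $\pi/2$ is optimal, even for estimators that see the whole trajectory, and every smaller exponent is attained together with the optimal mean squared error $O(1/N)$. Lastly, we treat weighted averages of checkpoints with no separation, and obtain exponent $1$ for projected minibatch DP-SGD. All our estimators are post-processing, so they cost no privacy.

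## 1 Introduction

DP training injects noise at every step, so the predictions of the trained model are random. Measuring their variance by retraining spends privacy budget on each run. Shejwalkar et al. [1] proposed to use the checkpoints of a single run instead.

Their main theorem concerns DP Langevin dynamics (DP-LD) on a 1-strongly convex, $M$-smooth loss in $\mathbb R^p$ with minimizer $\theta^*$. It says that the sample variance of a bounded statistic over $k$ checkpoints has bias $O(\Delta)$, provided that the burn-in and *each* gap between checkpoints exceed a large multiple of $\ln(1/\Delta)$, plus terms logarithmic in the problem parameters. Their bound on the root mean squared error (RMSE) reaches $\epsilon$ at $k\approx\epsilon^{-2}$. The costs of low bias and low variance therefore multiply.

**Contributions at a glance:** We give an estimator for which these costs add, and we determine the optimal cost of low bias, including its leading constant. Let $R$ bound $\|\theta_0-\theta^*\|+\sqrt p$. In the last two rows below, the RMSE is also required to be at most a small constant.

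| Estimator | Training time for bias $\Delta$ |
|---|---|
| Sample variance of $k$ checkpoints [1] | $O(\ln R+k\ln(Mp/\Delta))$ |
| The same, under any analysis (Theorem 3.2c) | at least $\ln R+k\ln(1/\Delta)-O(k\ln k)$ |
| Ours (Theorem 3.1) | $\ln R+(2/\pi+o(1))\ln(1/\Delta)$ |
| Any estimator, for $R=\Delta^{-a}$ with fixed $a\ge6$ (Theorem 3.2a) | at least $\ln R+(2/\pi-o(1))\ln(1/\Delta)$ |

**Reducing the bias (Section 3.1):** The proof in [1] shows that the checkpoints are nearly stationary and nearly independent. Sharper tools now exist for both steps. Altschuler and Talwar [2] give tight mixing times, and Liang, Mitra and Wibisono [3] give the tight decay rate of mutual information. These tools shorten the required gaps, but they cannot pass the second row of the table. A different estimator is needed.

In steady-state simulation, jackknifing and related corrections remove leading terms of the bias in powers of the inverse run length [4, 5]. Mean squared error of order $1/N$ from one trajectory is also known for Markov chain variance estimation [6]. Coupling methods remove the bias entirely [7, 8], but they run further chains on the private data. Saldi [9] accelerates ergodic averages of reversible chains by polynomial filters. We also use reversibility, but our target is nonlinear in the law of the run, and our coefficients must stay small because only one path is observed. Work on inference for DP-SGD [10, 11] has a different target, namely confidence sets for a population parameter.

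Our construction uses Carleman's classical device of multiplying an analytic function by a quenching factor. See [12, 13] for stable extrapolation in other settings. Estimating a series by one random term follows [14].

**Lower bounds (Section 3.2):** We construct losses whose trajectories are hard to distinguish until the very end of training. We then combine a change-of-expectation inequality, as in Derumigny and Schmidt-Hieber [15], with Ingster's second-moment method [16].

## 2 Background and Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1 Private Training as a Diffusion

We adopt the normalization of [1]. DP-LD starts at a point $\theta_0\in\mathbb R^p$ and follows
$$d\theta_t=-\nabla\mathcal L(\theta_t)\,dt+\sqrt2\,dW_t ,$$
where $\mathcal L$ is 1-strongly convex and $M$-smooth for some finite $M$. None of our bounds depends on $M$. Privacy analyses by composition cover all checkpoints, so any function of the checkpoints can be released at no further cost.

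Given a horizon $T$ and a measurable $f:\mathbb R^p\to[-1,1]$, we want to estimate $V=\mathbf{Var}[f(\theta_T)]$. For $R\ge4$, let $\mathcal I(R)$ be the set of instances $(p,\mathcal L,\theta_0,f)$ with $\|\theta_0-\theta^*\|+\sqrt p\le R$. We write
$$N=T-\ln R .$$
An estimator is a possibly randomized function of $(\theta_t)_{t\le T}$, $f$ and $R$. It has no other access to $\mathcal L$.

### 2.2 Facts We Use

Let $\nu\propto e^{-\mathcal L}$ be the stationary law, let $P_t$ be the transition semigroup, and put $m=\nu(f)$. We use two standard consequences of 1-strong convexity [17].

**Spectral gap:** On $L^2(\nu)$, $P_t=e^{-t\mathsf A}$ with $\mathsf A$ self-adjoint, $\mathsf A1=0$, and $\mathsf A\succeq I$ on mean-zero functions.

**Wang's Harnack inequality [18]:** For bounded $\varphi\ge0$,
$$(P_t\varphi(\theta))^2\le P_t(\varphi^2)(\theta')\,\exp\!\big(\|\theta-\theta'\|^2/(e^{2t}-1)\big).$$

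## 3 Quantifying Uncertainty Faster Than the Run Mixes

### 3.1 Telescope, Then Extrapolate: The Estimator

Let $k=\lfloor N\rfloor$ and $x_t=f(\theta_{T-k+t})$, so that $x_k$ is the final prediction. For a window length $n$, put
$$w_{k-n+i}=\frac{6\,i\,(n+1-i)}{n(n+1)(n+2)}\qquad(1\le i\le n),$$
and $w_t=0$ otherwise. These weights sum to 1. Our estimator is $S=S_0+S_1$, where
$$S_0=\sum_t w_t\,(x_{t-1}-x_t)\sum_{s=0}^{t-1}x_s . \tag{1}$$
The correction $S_1$ has size $O(k^{-5})$ and uses at most five more checkpoints, whose times are drawn before training. It is defined in Lemma A.3. All times and coefficients are independent of the instance.

**Theorem 3.1.** *Let $N\ge C$, and let $1\le n\le N/2$ be an integer. On every instance in $\mathcal I(R)$,*
$$|\mathbb E[S]-V|\le C\exp\Big(-\frac\pi2\big(N-n-5N^{1/3}\ln^{2/3}N\big)\Big),\qquad \mathbf{Var}[S]\le \frac{CN^2}{n^3}.$$

#### 3.1.1 Proof Intuition

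The difficult part of $V$ is the squared mean. The product $x_sx_{s+l}$ estimates it well only if the burn-in $s$ and the lag $l$ are both large, and they compete for the same time $N$. The mixed difference of $\mathbb E[x_sx_{s+l}]$ in $s$ and $l$, however, is $O(e^{-(s+l)})$. Summing all mixed differences that fit inside the run gives (1), which already has exponent 1.

By reversibility, these mixed differences are analytic along each ray in the $(s,l)$ quadrant. The missing terms can therefore be extrapolated from observed ones. Since the missing terms are exponentially small, the extrapolation may amplify noise exponentially and still have small coefficients. This slack raises the exponent to $\pi/2$.

**Remark:** Different windows give different guarantees.

- With $n=\lceil N^{3/4}\rceil$, the variance tends to zero and the bias is $e^{-(\pi/2-o(1))N}$.
- With $n=\lfloor\alpha N\rfloor$ for fixed $\alpha\in(0,1/2]$, the mean squared error is $O(1/N)$ and the bias exponent is $(1-\alpha)\pi/2$.
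- In particular, bias $\Delta$ and RMSE $\epsilon$ need only $T=\ln R+O(\ln(1/\Delta)+\epsilon^{-2})$.

Appendix A.3 treats the weighted averages considered in [1], and Appendix A.4 treats DP-SGD.

### 3.2 No Estimator Has a Better Exponent

**Theorem 3.2.** *There is an absolute constant $\epsilon_0>0$ for which the following hold.*

*(a) Let $T\ge C$ and $0.9\,T\le\ln R\le T$. Every estimator with RMSE at most $\epsilon_0$ on $\mathcal I(R)$ has, on some instance, absolute bias at least*
$$\exp\Big(-\frac\pi2N-C\sqrt{T\ln T}\Big).$$
*For estimators that observe only $(f(\theta_t))_{t\le T}$, this holds whenever $C\sqrt{T\ln T}\le\ln R\le T$.*

*(b) For $N\ge C$, every estimator has mean squared error at least $c/N$ on some instance in $\mathcal I(R)$.*

*(c) For $N\ge1$, there is an instance in $\mathcal I(R)$ such that, for every $j\ge2$, the sample variance of any $j$ or more fixed checkpoints has absolute bias at least $c\,j^{-2}e^{-N/j}$.*

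#### 3.2.1 Proof Intuition

For (a), one coordinate starts far from the minimizer and acts as a clock. Near time $\ln R$ it switches on a force on other coordinates, which relax at different rates. A Bessel function of imaginary order supplies a combination of their responses that cancels to order $e^{-\pi N/2}$. A Chebyshev factor concentrates what remains in the last $O(1)$ units of time. An estimator with small variance cannot react fully to such a late signal, so it is biased.

## 4 Conclusions

For DP-LD, the optimal bias exponent of single-run variance estimation is $\pi/2$, while the checkpoint sample variance cannot exceed $1/2$. The results have limits. Our estimator needs an upper bound $R$, and it can take negative values. We have not optimized constants or run experiments. The lower bound for estimators that see all parameters requires a long burn-in. For DP-SGD we prove exponent 1 and do not claim that it is optimal.

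## A Details and Extensions for Theorem 3.1

### A.1 Proof of Theorem 3.1

Norms and inner products of functions are taken in $L^2(\nu)$. For the analysis, we let the diffusion continue past time $T$.

**Lemma A.1.** *For $t\ge\ln R$, the law of $\theta_t$ has a density with respect to $\nu$ of norm at most 2.*

*Proof.* Strong convexity and integration by parts give
$$\mathbb E_\nu\|\theta-\theta^*\|^2\le\mathbb E_\nu\langle\nabla\mathcal L(\theta),\theta-\theta^*\rangle=p.$$
Hence $\mathbb E_\nu\|\theta-\theta_0\|^2\le R^2$. Apply the Harnack inequality at $\theta_0$, move the exponential to the left, and integrate over $\theta'\sim\nu$. Jensen's inequality gives $(P_t\varphi(\theta_0))^2\le e^{R^2/(R^2-1)}\|\varphi\|^2\le4\|\varphi\|^2$. The claim follows by duality. ∎

Let $h$ be this density at time $T-k$. Then $\mathbb E[x_sx_{s+l}]=\langle h,P_s(fP_lf)\rangle$ for all real $s,l\ge0$.

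For $a,b\in\{0,1\}$, let $U^{ab}(s,l)$ be obtained from $x_sx_{s+l}$ by taking $a$ unit forward differences in $s$ and $b$ in $l$. It is bounded by 4. It uses at most five checkpoints, none later than $s+l+a+b$. Its mean is
$$\big\langle h,\;P_s(P_1-I)^a\big(f\,P_l(P_1-I)^bf\big)\big\rangle. \tag{2}$$

For integers $i,j\ge0$, take $a=\min(i,1)$ and $b=\min(j,1)$, and define
$$U_{ij}=U^{ab}(i-a,\,j-b),\qquad u_{ij}=\mathbb E[U_{ij}],\qquad r_{ij}=i+j-a-b .$$
When $r=r_{ij}>0$, also define the same statistic along a ray:
$$U_{ij}(t)=U^{ab}\Big(\frac{(i-a)t}{r},\frac{(j-b)t}{r}\Big),\qquad F_{ij}(t)=\mathbb E[U_{ij}(t)].$$

By the spectral theorem, $P_z$ is strongly continuous on $\Re z\ge0$ and analytic in the interior, with $\|P_z(P_1-I)\|\le e^{-\Re z}$. On our rays, $a=0$ forces $s=0$ and $b=0$ forces $l=0$. So (2) extends $F_{ij}$ continuously to $\Re z\ge0$ and analytically to the interior, with
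$$|F_{ij}(z)|\le2e^{-\Re z},\qquad F_{ij}(r_{ij})=u_{ij}. \tag{3}$$

In particular, $\sum u_{ij}$ converges absolutely. Telescoping gives $\sum_{i\le I,\,j\le J}U_{ij}=x_Ix_{I+J}$. Taking expectations and limits,
$$\sum_{i\le I}u_{i0}=\mathbb E[x_I^2],\qquad\sum_{i\le I}\sum_{j\ge0}u_{ij}=m\,\mathbb E[x_I],\qquad\sum_{i,j\ge0}u_{ij}=m^2. \tag{4}$$

To estimate the terms that lie beyond the run, we use the next lemma. Its proof is in Appendix A.2.

**Lemma A.2.** *Let $0<\tau<r$, $\varrho=\sqrt{r^2-\tau^2}$ and $\phi(r)=\int_\tau^r\sqrt{1-\tau^2/s^2}\,ds$. Define a signed measure $v_r$ on $[0,\tau]$ by*
$$\int F\,dv_r=e^{-\phi(r)}\int_{-\tau}^{\tau}F\big(\sqrt{\tau^2-y^2}\big)\cos\Big(y-\tau\operatorname{artanh}\frac y\tau\Big)\frac{\varrho\,dy}{\pi(\varrho^2+y^2)} .$$
*Its total variation is at most $e^{-\phi(r)}$. If $F$ is continuous on $\Re z\ge0$, analytic in the interior, and satisfies $|F(z)|\le e^{-\Re z}$, then*
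$$\Big|F(r)-\int F\,dv_r\Big|\le e^{-\phi(r)}e^{-\pi\tau/2}.$$

From now on, set $g=5k^{1/3}\ln^{2/3}k$ and $\tau=k-n-g$. For large $N$ we have $0<\tau\le k-2$.

**Lemma A.3.** *Let $|\alpha_{ij}|\le1$ and $S_0^\alpha=\sum_tw_t\sum_{i+j\le t}\alpha_{ij}U_{ij}$. There is a randomized statistic $S_1$ of at most five checkpoints of the run such that $|S_1|\le Ck^{-5}$ and*
$$\Big|\mathbb E[S_0^\alpha+S_1]-\sum_{i,j}\alpha_{ij}u_{ij}\Big|\le Ce^{-\pi\tau/2}.$$

*Proof.* The part of the series missed by $S_0^\alpha$ is $\sum\beta_{ij}u_{ij}$, where $\beta_{ij}=\alpha_{ij}\sum_{t<i+j}w_t$. Here $|\beta_{ij}|\le1$, and $\beta_{ij}=0$ unless $r_{ij}\ge k-n=\tau+g$.

For $s\ge\tau$ we have $1-\tau^2/s^2\ge\min(s-\tau,g)/k$. So, for $r\ge\tau+g$,
$$\phi(r)\ge\frac{2g^{3/2}}{3\sqrt k}+\frac{r-\tau-g}{\sqrt k}\ge7\ln k+\frac{r-\tau-g}{\sqrt k}.$$
At most $r+3$ pairs have $r_{ij}=r$ when $r\ge1$. Hence $\sum|\beta_{ij}|e^{-\phi(r_{ij})}\le Ck^{-5}$.

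Consider the signed measure $\beta_{ij}\,v_{r_{ij}}(dt)$ on triples $(i,j,t)$. Its total variation $\Theta$ is at most $Ck^{-5}$. Draw one triple from its normalized absolute value, independently of training. Set $S_1=\pm\Theta\,U_{ij}(t)$, with the sign of the measure at that triple, or $S_1=0$ if $\Theta=0$. Since $t+2\le k$, this uses only checkpoints of the run.

We have $\mathbb E[S_1]=\sum\beta_{ij}\int F_{ij}\,dv_{r_{ij}}$. By (3) and Lemma A.2, this is within $Ck^{-5}e^{-\pi\tau/2}$ of $\sum\beta_{ij}u_{ij}$. ∎

*Proof of Theorem 3.1.* **Bias:** Take $\alpha_{ij}=1$ for $i>k$. For $i\le k$, take $\alpha_{i0}=0$ and $\alpha_{ij}=-1$ for $j\ge1$. By (4),
$$\sum\alpha_{ij}u_{ij}=\mathbb E[x_k^2]-2m\,\mathbb E[x_k]+m^2=V+(\mathbb E[x_k]-m)^2. \tag{5}$$
The last term is at most $4e^{-2k}$, by Lemma A.1 and the spectral gap. For $t\le k$, telescoping in $i$ gives
$$\sum_{i+j\le t}\alpha_{ij}U_{ij}=-\sum_{j=1}^t x_{t-j}(x_t-x_{t-1}).$$
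So $S_0^\alpha$ is the statistic (1), and Lemma A.3 gives the bias bound.

**Variance:** Let $\varphi$ be $f$ or $f^2$, and let $s\ge\ln R$. By Lemma A.1,
$$|\mathbf{Cov}(\varphi(\theta_s),\varphi(\theta_{s+l}))|\le2\,\mathbb E|P_l\varphi(\theta_s)-\nu(\varphi)|\le4e^{-l}.$$
So, for an absolute constant $\Lambda$ and all deterministic $a_t$,
$$\mathbf{Var}\Big[\sum a_tx_t\Big]\le\Lambda\sum a_t^2,\qquad \mathbf{Var}\Big[\sum a_tx_t^2\Big]\le\Lambda\sum a_t^2. \tag{6}$$

Put $Z_t=\sum_{s<t}x_s$ and $d_t=w_{t+1}-w_t$. Summation by parts gives
$$S_0=\sum_{t=0}^kw_{t+1}x_t^2+\sum_{t=0}^kd_t\,\mathbb E[Z_t]\,x_t+\sum_{t=0}^kd_t\,x_t\,(Z_t-\mathbb E[Z_t]).$$
We have $w_t\le C/n$ and $|d_t|\le6/n^2$, and each sum has at most $n+1$ nonzero terms. By (6), the first two sums have standard deviations at most $C\sqrt{\Lambda/n}$ and $C\sqrt\Lambda\,k/n^{3/2}$. By (6) and the triangle inequality, the third has root mean square at most $C\sqrt{\Lambda k}/n$. Since $n\le k$, we get $\mathbf{Var}[S_0]\le C\Lambda k^2/n^3$. Adding $S_1$ changes the standard deviation by $O(k^{-5})$. ∎

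### A.2 Proof of Lemma A.2

The total variation bound holds because the Poisson kernel $\varrho/(\pi(\varrho^2+y^2))$ is a probability density. On $\Re\omega>0$, use principal branches to define the analytic function
$$G(\omega)=F\big(\sqrt{\omega^2+\tau^2}\big)\exp\big(\omega-\tau\arctan(\omega/\tau)\big).$$
The identity $\Re\sqrt a=\sqrt{(|a|+\Re a)/2}$ shows that $\Re\sqrt{\omega^2+\tau^2}\ge\Re\omega$. Also $0<\Re\arctan(\omega/\tau)<\pi/2$. Therefore
$$|G(\omega)|\le e^{-\tau\Re\arctan(\omega/\tau)}\le1,$$
and $G(\varrho)$ is the Poisson integral of the boundary values $G(iy)$.

For $|y|>\tau$, the real part of the arctangent tends to $\pi/2$, so $|G(iy)|\le e^{-\pi\tau/2}$. For $|y|<\tau$,
$$G(iy)=F\big(\sqrt{\tau^2-y^2}\big)\,e^{i(y-\tau\operatorname{artanh}(y/\tau))},$$
and the sine part integrates to zero because it is odd in $y$.

Finally, $\varrho-\tau\arctan(\varrho/\tau)$ vanishes at $r=\tau$ and has derivative $\varrho/r$ in $r$. It therefore equals $\phi(r)$, and $G(\varrho)=F(r)e^{\phi(r)}$. Dividing the Poisson formula by $e^{\phi(r)}$ proves the lemma. ∎

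### A.3 Extending to Weighted Averages

The general theorem of [1] estimates the variance of a weighted average of separated checkpoints. We need no separation.

**Corollary A.4.** *Let $N\ge C$ and $t_1,\dots,t_q\in[\ln R,T]$. Let $Y=\sum_la_lf(\theta_{t_l})$ be a convex combination. There is a single-run estimator of $\mathbf{Var}[Y]$ whose absolute bias on $\mathcal I(R)$ is at most*
$$C\exp\Big(-\frac\pi2\big(N-5N^{1/3}\ln^{2/3}N\big)\Big)+4\Big(\sum_la_lRe^{-t_l}\Big)^2 .$$

*Proof.* Lemma A.3 applies to any unit grid in $[\ln R,T]$. The maximal grid through $t_l$ has length at least $N-2$. Apply the lemma with $n=1$ to the last two series in (4). This gives estimators $M_l$ of $m\,\mathbb E[f(\theta_{t_l})]$ and $M_0$ of $m^2$, with biases bounded by the first term above.

Up to this error, $Y^2-2\sum a_lM_l+M_0$ has mean $\mathbf{Var}[Y]+(\mathbb E[Y]-m)^2$. Lemma A.1 and the spectral gap give $|\mathbb E[f(\theta_t)]-m|\le2Re^{-t}$, which bounds the last term. ∎

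If the checkpoints are at least one unit apart and start after $\ln R+\frac12\ln(1/\Delta)$, then Cauchy–Schwarz bounds the second term by $O(\Delta\sum a_l^2)$. This is the form of the guarantee in [1].

### A.4 Extending to DP-SGD

Consider $T$ steps of
$$\theta_{j+1}=\Pi_{\mathcal C}\big(A_{B_j}(\theta_j)+\xi_j\big),\qquad A_B(\theta)=\theta-\frac\eta b\sum_{d\in B}\nabla\ell(\theta;d).$$
Here $\mathcal C$ is closed and convex, and $\xi_j\sim\mathcal N(0,s^2I)$. Each batch consists of $b$ independent uniform records. We assume, for some $\rho\in[1/e,1)$ and $G$, that
$$\mathbb E\|A_B(\theta)-A_B(\theta')\|\le\rho\|\theta-\theta'\|,\qquad\|\nabla\ell(\theta;d)-\nabla\ell(\theta;d')\|\le2G .$$
For small $\eta$, this covers smooth, convex, $G$-Lipschitz losses with a common quadratic regularizer.

Rescale space so that $s^2=1-\rho^2$, and put $\varsigma^2=1+\eta^2G^2/(bs^2)$. The kernel $P$ contracts the 1-Wasserstein distance, so it has a stationary law $\nu$ with finite mean. Take $R\ge\max(4,\mathbb E_\nu\|\theta-\theta_0\|)$ and $N=T\ln(1/\rho)-\ln R$.

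Keep a checkpoint every $J=\lceil1/\ln(1/\rho)\rceil$ steps, ending at step $T$. Put $\gamma=J\ln(1/\rho)\in[1,2]$ and $k=\lfloor N/\gamma\rfloor$. Let $x_0,\dots,x_k$ be the values of $f$ at the last $k+1$ checkpoints.

**Theorem A.5.** *For $1\le n\le k$, the statistic (1) satisfies*
$$|\mathbb E[S_0]-V|\le C\varsigma N^{3/2}e^{-(N-2n)},\qquad\mathbf{Var}[S_0]\le C\ln(e\varsigma)\,N^2/n^3 .$$

*Proof.* We first prove a smoothing bound by reflection, as in [19], and a concentration bound, as in [20].

**Smoothing:** Let $\Phi$ be the standard normal distribution function. Put $\psi_v(r)=2\Phi(r/(2\sqrt v))-1$ and $\psi_0(r)=\mathbf 1[r>0]$. Suppose that $\varphi$ has modulus of continuity $\psi_v$. Then so does $\varphi\circ\Pi_{\mathcal C}$.

Compare the Gaussian averages of this function at two points at distance $r$. Pairing each point of $\mathbb R^p$ with its mirror image in the bisecting hyperplane bounds the difference by
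$$\int_0^\infty\psi_v(2z)\big(n_s(z-r/2)-n_s(z+r/2)\big)\,dz=\psi_{v+s^2}(r),$$
where $n_s$ is the $\mathcal N(0,s^2)$ density. By concavity and Jensen's inequality, $P\varphi$ has modulus $\psi_{(v+s^2)/\rho^2}$. Iterating from $v=0$ gives $v=\rho^{-2j}-1$ after $j$ steps. Hence, if $|\varphi|\le1$ and $\rho^j\le1/e$, then $P^j\varphi$ is $\rho^j$-Lipschitz.

**Concentration:** Given the current iterate, a 1-Lipschitz function of the next one is sub-Gaussian with variance proxy $s^2+\eta^2G^2/b$. This follows from Gaussian concentration and McDiarmid's inequality. Since $P$ multiplies Lipschitz constants by at most $\rho$, the Doob martingale shows that any 1-Lipschitz function of $\theta_j$ has variance proxy $\varsigma^2$.

**Variance:** By these two bounds, covariances at a lag of $l$ checkpoints are at most $\min(1,\varsigma e^{-l})$ in absolute value. So (6) holds with $\Lambda=C\ln(e\varsigma)$, and the earlier variance proof applies.

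**Bias:** Let $\mu_i$ be the law of checkpoint $i$, and put $\mu_{-1}=0$. Smoothing gives $\|\mu_i-\nu\|_1\le e^{-\gamma i}$ for $i\ge0$. Define $u_{ij}$ as before. Then $u_{ij}=(\mu_i-\mu_{i-1})(f\varphi_j)$, where $\varphi_0=f$ and $\varphi_j=(P^{Jj}-P^{J(j-1)})f$.

For $j\ge2$, the function $e^{\gamma j}\varphi_j$ is $C$-Lipschitz and has mean $O(1)$ under every $\mu_i$. Truncate it at level $C\varsigma\sqrt{1+i}$. By concentration, the remainder has absolute mean at most $C\varsigma e^{-2i}$ under $\mu_i$ and $\mu_{i-1}$. Therefore
$$|u_{ij}|\le C\varsigma\sqrt{1+i}\;e^{-\gamma(i+j)}.$$
For $j\le1$ this holds because $|\varphi_j|\le2$. So (4) and (5) remain valid, and the last term of (5) is at most $e^{-2\gamma k}$. Summing the bound over $i+j>k-n$ completes the proof. ∎

## B Details for Theorem 3.2

Fix a smooth convex function $\Psi$ with $\Psi'=-1$ on $(-\infty,1]$ and $\Psi=0$ on $[2,\infty)$.

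### B.1 Proof of Part (a)

Let $T$ be large and put $L=\sqrt{T\ln T}$. Note that $e^L$ exceeds every fixed power of $T$. The next lemma supplies the late signal. Its proof is in Appendix B.2.

**Lemma B.1.** *There is an absolute constant $C_1$ with the following property. Let $L\le H\le T$ and $0<\delta\le e^{-\pi H/2-C_1L}$. Then there is a sum $\kappa(t)=\sum_{j=1}^d\mu_je^{-\lambda_jt}$ with $d<T^3$, $1\le\lambda_j\le6T$, $\sum|\mu_j|\le e^{-2L}$ and $\kappa(0)=0$, such that:*

1. *$|\kappa|+|\kappa'|\le C\delta(e^{t-H}+T^{-3})$ on $[0,H+3]$;*
2. *$\kappa\ge-\delta T^{-3}$ on $[0,H+3]$, and $\kappa\ge\delta/3$ on $[H,H+1]$;*
3. *$|\kappa|+|\kappa'|\le e^{C_1L}\delta$ on $[0,2T]$.*

**The instances:** Set
$$H=N+(C_1+4)L,\qquad t_0=T-H-2,\qquad A=e^{(C_1+3)L},$$
$$\delta=e^{-\pi H/2-(2C_1+4)L},\qquad\delta_1=e^{(C_1+2)L}\delta .$$
Then $\delta_1^2\le\delta$, and the assumption on $R$ gives $t_0\ge1$. It suffices to prove bias at least $c\delta$.

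Take $\kappa$ from the lemma. Define $\mathbf b,\mathbf c\in\mathbb R^{d+1}$ by $b_j=\sqrt{|\mu_j|}$ and $c_j=\operatorname{sign}(\mu_j)b_j$ for $j\ge1$. Put $b_0=e^{-L}$, $c_0=0$ and $\lambda_0=1$. On coordinates $(\xi,y,z)\in\mathbb R\times\mathbb R^{d+1}\times\mathbb R$, let
$$\mathcal L=\tfrac12\Big(\xi^2+z^2+\sum_j\lambda_jy_j^2\Big)+\Psi\big(\langle\mathbf b,y\rangle+z/A\big),\qquad\theta_0=(0,0,Ae^{t_0}).$$
The two statistics are $f_\pm=\mathbf 1[x^\pm\ge1]$, where $x^\pm=\xi\pm\langle\mathbf c,y\rangle$. The loss is smooth and 1-strongly convex, with $\|\theta^*\|\le1$. Since $Ae^{t_0}\le Re^{-L}$, both instances lie in $\mathcal I(R)$.

Let $y^\circ,z^\circ$ be the Ornstein–Uhlenbeck processes obtained by dropping $\Psi$, starting at zero, and using the same noise. Put
$$X=\langle\mathbf b,y^\circ\rangle,\qquad Y=\langle\mathbf c,y^\circ\rangle,\qquad\zeta_t=-\Psi'(\langle\mathbf b,y_t\rangle+z_t/A)\in[0,1].$$
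Variation of constants gives
$$x^\pm=\xi\pm(Y+u),\qquad u(t)=\int_0^t\kappa(t-s)\zeta_s\,ds,$$
and
$$\langle\mathbf b,y_t\rangle+\frac{z_t}A=e^{t_0-t}+X_t+\frac{z_t^\circ}A+\int_0^t\Big(\sum_jb_j^2e^{-\lambda_j(t-s)}+\frac{e^{-(t-s)}}{A^2}\Big)\zeta_s\,ds. \tag{7}$$
Since $\Psi'$ is Lipschitz, this Volterra equation determines $\zeta$, and hence $u$ and $z$, as functions of $(X,z^\circ)$.

Let $\mathcal E$ be the event that all driving Brownian motions stay in $[-T^2,T^2]$ up to time $T$. Then $\Pr[\mathcal E^c]\le e^{-T^2}$. On $\mathcal E$, integration by parts bounds $|\xi|$, $|y_j^\circ|$ and $|z^\circ|$ by $3T^2$. So (7) is within $1/2$ of $e^{t_0-t}$. Consequently, on $\mathcal E$, we have $\zeta_t=0$ for $t\le t_0-1$ and $\zeta_t=1$ for $t\ge t_0+1$.

Write $\|g\|_{\mathcal H}^2=\frac12\int_0^T(g'+g)^2$ for the Cameron–Martin norm of $\xi$. Properties 1 and 2 give, on $\mathcal E$,
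$$u(T)\ge\delta/4,\qquad|u(t)|+|u'(t)|\le C\delta(e^{t-T}+T^{-2}).$$
Property 3 gives $|u(T)|\le\delta_1$ and $\|u\|_{\mathcal H}\le\delta_1$ always. Hence $\mathbb E\|u\|_{\mathcal H}^2\le C\delta^2$.

**The variances differ:** The variables $\xi_T\pm Y_T$ have the same centered Gaussian law, with variance $1+o(1)$. So $q_\pm=\Pr[x_T^\pm\ge1]$ satisfy $q_\pm\le1/4$ and $q_+-q_-\ge c\delta-2e^{-T^2}$. Since $V_\pm=q_\pm(1-q_\pm)$ and $\delta\ge e^{-2T}$,
$$V_+-V_-\ge c\delta. \tag{8}$$

**The paths $(x^\pm,z)$ are close in law:** Let $\operatorname{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We claim that
$$\operatorname{Hel}\big(\operatorname{law}(x^+,z),\operatorname{law}(x^-,z)\big)\le C\delta. \tag{9}$$

The clock $z$ depends on $X$, which is correlated with $Y$. We therefore first control $\bar Y=\mathbb E[Y\mid X]$, where we condition on the path up to time $T$. We have
$$\Gamma(t,s):=\mathbf{Cov}(Y_t,X_s)=\int_{|t-s|}^{t+s}\kappa(r)\,dr.$$
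Because $\kappa(0)=0$, the mixed derivative is $\kappa'(t+s)+\kappa'(|t-s|)$, with no singular part on the diagonal. So $\tilde\Gamma=\frac12(1+\partial_t)(1+\partial_s)\Gamma$ is bounded by $CTe^{C_1L}\delta$.

For a path $g$, put $I_\varphi(g)=2^{-1/2}\int_0^T\varphi\,(dg+g\,dt)$. Then
$$\mathbf{Cov}(I_\varphi(Y),I_\psi(X))=\iint\varphi(t)\psi(s)\tilde\Gamma(t,s)\,dt\,ds.$$
The variables $I_\psi(X)$ span the Gaussian space of $X$. The independent summand $b_0y_0^\circ$ of $X$ gives $\mathbf{Var}[I_\psi(X)]\ge b_0^2\|\psi\|_2^2$. So the projection $I_\varphi(\bar Y)$ has variance at most $b_0^{-2}\|\int\varphi(t)\tilde\Gamma(t,\cdot)\,dt\|_2^2$. Summing over a smooth orthonormal basis of $L^2[0,T]$ gives
$$\mathbb E\|\bar Y\|_{\mathcal H}^2\le b_0^{-2}\|\tilde\Gamma\|_2^2\le\delta_1^2 .$$

Given $X$, the drift of $z$ differs from the Ornstein–Uhlenbeck drift by at most $1/A$. By Girsanov's theorem, the mutual information of $X$ and $z$ is at most $T/(4A^2)$. For any centered Gaussian function $U$ of $X$, the Donsker–Varadhan inequality gives
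$$\mathbb E[U\mid z]^2\le2\,\mathbf{Var}[U]\,\mathrm{KL}\big(\operatorname{law}(X\mid z)\,\|\,\operatorname{law}(X)\big).$$
Summing over the same basis, $\mathbb E\|\mathbb E[\bar Y\mid z]\|_{\mathcal H}^2\le\delta_1^2T/(2A^2)\le\delta^2$.

Now let $g=\bar Y+u$, and let $\tilde g$ be a conditionally independent copy of $g$ given $z$. The process $\xi$ is independent of $(g,z)$. The Cameron–Martin formula and the inequality $e^a-1\le a+a^2e^{|a|}$ give
$$\begin{aligned}\chi^2\big(\operatorname{law}(\xi\pm g,z)\,\|\,\operatorname{law}(\xi,z)\big)&=\mathbb E\,e^{\langle g,\tilde g\rangle_{\mathcal H}}-1\\&\le\mathbb E\|\mathbb E[g\mid z]\|_{\mathcal H}^2+2\,\mathbb E\big[\|g\|_{\mathcal H}^4e^{\|g\|_{\mathcal H}^2}\big]\\&\le C\delta^2+C\delta_1^4\le C\delta^2.\end{aligned}$$
The last line uses $\|u\|_{\mathcal H}\le\delta_1$ and the Gaussian bound $\mathbb E\exp(\|\bar Y\|_{\mathcal H}^2/(4\delta_1^2))\le\sqrt2$.

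Finally, $x^\pm$ is obtained from $\xi\pm g$ by adding $\pm(Y-\bar Y)$. This process is symmetric and independent of $(\xi,g,z)$. Data processing, the triangle inequality and $\operatorname{Hel}^2\le\chi^2$ now prove (9).

**Hiding the other coordinates:** This step is needed only for estimators that see all parameters, so assume $\ln R\ge0.9\,T$.

Rotate $(\xi,y)$ so that its first coordinate becomes $x^\pm/\sqrt{1+\|\mathbf c\|^2}$. The rotation can be chosen within $\|\mathbf c\|$ of the identity in operator norm. Write $v$ for the path of this coordinate together with $z$, and call the remaining $d+1$ coordinates the true block.

Let $J=\lfloor R^2/T^4\rfloor$. Append $J-1$ decoy blocks, each started at zero with loss $\frac12\sum\lambda_jy_j^2$. Place the true block at a uniformly random position among the $J$ blocks. The resulting $2J$ instances share $p$, $\theta_0$ and $f$. They lie in $\mathcal I(R)$ because $p\le2+R^2/T$.

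As a reference law, use the decoupled quadratic loss with curvature 1 on the two coordinates of $v$ and the decoy loss on every block. Let $Z$ be the density of the path of $v$ and the true block relative to this reference. On $\mathcal E$, the two drifts differ by at most $\operatorname{poly}(T)e^{-L}\le1$.

Let $Z_1$ be $Z$ restricted to paths on which the drift difference stays at most 1. Under the reference law, Girsanov's formula gives $\mathbb E[Z_1^2]\le e^{T/2}$. Also $\mathbb E[Z-Z_1]\le e^{-T^2}$.

The mixture over positions has density $J^{-1}\sum_iZ(v,y^{(i)})$. Given $v$, its terms are i.i.d. under the reference law. So its $L^1$ distance from $\mathbb E[Z\mid v]$ is at most
$$\sqrt{e^{T/2}/J}+2e^{-T^2}\le e^{-T/2}\le\delta^2,$$
where we used $J\ge e^{1.7T}$ and $N\le T/10$.

Under the density $\mathbb E[Z\mid v]$, the path $v$ has its true law, and all blocks are independent decoys. By (9) and $\operatorname{Hel}^2\le\|\cdot\|_1$, the two mixtures are within Hellinger distance $C\delta$.

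**Conclusion:** In either observation model, we now have laws $\mathbb P_\pm$ of the observations with $\operatorname{Hel}(\mathbb P_+,\mathbb P_-)\le C\delta$. Let $\hat V$ have RMSE at most $\epsilon_0$. Applying Cauchy–Schwarz to $\int(\hat V-V_+)(d\mathbb P_+-d\mathbb P_-)$ gives
$$|\mathbb E_+[\hat V]-\mathbb E_-[\hat V]|\le2\operatorname{Hel}(\mathbb P_+,\mathbb P_-)\,(\epsilon_0+V_+-V_-).$$
By (8), this is at most $(V_+-V_-)/2$ for small $\epsilon_0$ and large $T$. So the absolute bias is at least $c\delta$ under one of the two laws, and hence on some instance. ∎

### B.2 Proof of Lemma B.1

Put $\ell=10\ln T$ and $\tau=H-\ell$.

**The Bessel factor:** Let
$$K_{i\tau}(s)=\tfrac12\int_{\mathbb R}e^{-s\cosh u+i\tau u}\,du,\qquad K(t)=K_{i\tau}(t+1).$$
Shift the contour to $\Im u=\pi/2-1/\tau$. Since $\int_{\mathbb R}\cosh u\,e^{-\cosh u/(2\tau)}du\le4\tau$, we get
$$|K(t)|+|K'(t)|\le C\tau e^{-\pi\tau/2}\qquad(t\ge0). \tag{10}$$

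For $s\ge\tau$, use instead the classical steepest-descent contour $u+iv(u)$, where $v\in(0,\pi/2]$ and $\sin v=\tau u/(s\sinh u)$. The exponent is real on this contour, so
$$K_{i\tau}(s)=\int_0^\infty e^{-s\cosh u\cos v-\tau v}\,du>0 .$$
At $s=\tau$ we have $\cos v=O(u)$. The range $u\le1/\tau$ alone therefore gives $K_{i\tau}(\tau)\ge c\tau^{-1}e^{-\pi\tau/2}$.

Bessel's equation reads $(sK_{i\tau}')'=(s-\tau^2/s)K_{i\tau}$. Thus $sK_{i\tau}'$ increases to 0 on $[\tau,\infty)$, and $q=-K_{i\tau}'/K_{i\tau}$ is nonnegative there. It satisfies $q'=q^2-q/s-1+\tau^2/s^2$. If $q$ ever reached 2, then $q'\ge q^2/2$ from that point on, and $q$ would blow up in finite time. This is impossible, so
$$K>0\ \text{ and }\ -2\le K'/K\le0\ \text{ on }[\tau,\infty),\qquad K(\tau)\ge c\tau^{-1}e^{-\pi\tau/2}. \tag{11}$$

**The Chebyshev factor:** Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, where $D$ is the least odd integer above $C_0\sqrt{\tau\ell}$. Then $D=O(L)$. Put
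$$B(t)=\mathsf T_D\Big(\frac{1-e^{-t/\tau}}{1-e^{-1}}\Big).$$
We have $B(0)=0$, $B(\tau)=1$, and $|B|\le1$ on $[0,\tau]$. By the three-term recurrence, $B$ is a combination of $e^{-jt/\tau}$, $0\le j\le D$, with coefficients of total absolute value at most $8^D$. The bound $|\mathsf T_D'|\le D^2\max(1,|\mathsf T_D|)$ gives $|B'|\le C\ell\max(1,|B|)$.

For $0<r\le2\ell$, write $B(\tau+r)=\cosh\vartheta(r)$ with $\vartheta\ge0$. Direct differentiation gives $\vartheta'(r)\asymp D/\sqrt{\tau r}\asymp C_0\sqrt{\ell/r}$. Fix $C_0$ so that $\vartheta'\ge3$ on this range. For $r\ge\ell/2$ we also have $\vartheta'\le C$.

**The product:** Let $\kappa_0=KB$ and $\delta_0=\kappa_0(H)$. By (11),
$$\kappa_0(t')\ge\tfrac12e^{t'-t}\kappa_0(t)>0\qquad(\tau\le t\le t'\le H+\ell). \tag{12}$$
In particular, $\delta_0\ge cT^9e^{-\pi\tau/2}$, and $\kappa_0\ge\delta_0/2$ on $[H,H+1]$. We bound $|\kappa_0|+|\kappa_0'|$ on four ranges.

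- On $[0,\tau]$, (10) gives the bound $C\ell\tau e^{-\pi\tau/2}\le T^{-4}\delta_0$.
- On $[\tau,H-\ell/2]$, (11) and (12) give $C\ell e^{-\ell/2}\delta_0\le T^{-4}\delta_0$.
- On $[H-\ell/2,H+3]$, we have $|\kappa_0'|\le C\kappa_0$. With (12), this gives $Ce^{t-H}\delta_0$.
- On all of $[0,\infty)$, (10) gives $8^D\delta_0$.

**Passing to a finite sum:** We have $K(t)=\int_1^\infty e^{-\lambda t}\mu(d\lambda)$, where $\mu$ is the image of $e^{-\cosh u}\cos(\tau u)\,du$ on $u\ge0$ under $\lambda=\cosh u$. Its total variation is below 1. Discarding $\lambda>5T$ changes $K$ and $K'$ by at most $e^{-4T}$.

By Carathéodory's theorem, we can replace the positive and negative parts of what remains by positive measures on $O(T^2)$ points of $[1,5T]$, preserving all moments of order at most $\lceil100T^2\rceil$. Call the resulting exponential sum $\tilde K$. For $t\le2T$ we have $\lambda t\le10T^2$, so Taylor's theorem bounds the further change in $K$ and $K'$ by $e^{-4T}$.

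Thus $\tilde KB$ and its derivative are within $C8^De^{-4T}\le T^{-4}\delta_0$ of $\kappa_0$ and $\kappa_0'$ on $[0,2T]$. Set $\kappa=(\delta/\delta_0)\tilde KB$. It has $O(T^2D)$ terms, with rates in $[1,6T]$, and it vanishes at 0. Its coefficients have total absolute value at most $8^De^{-C_1L}$. For large $C_1$ this is at most $e^{-2L}$, and the bounds above give properties 1–3. ∎

### B.3 Proofs of Parts (b) and (c)

*Proof of (b).* Take $p=1$, $\theta_0=R-2$, $f=\mathbf 1[\theta\ge2]$ and $\mathcal L_a=\theta^2/2+a\Psi(\theta)$ for small $a\ge0$. Under $\mathcal L_0$, the variable $\theta_t$ is Gaussian with mean $\theta_0e^{-t}$ and variance at most 1. By Girsanov's theorem, the path laws satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{a^2}4\int_0^T\mathbb P_0[\theta_t\le2]\,dt\le Ca^2N.$$
The stationary laws satisfy $\nu_a(f)=\nu_0(f)/\mathbb E_{\nu_0}[e^{-a\Psi}]$, so the stationary variances of $f$ differ by at least $ca$. By Lemma A.1 and the spectral gap, each is within $Ce^{-N}$ of the corresponding $V$. Le Cam's two-point lemma, with $a$ a small multiple of $N^{-1/2}$, gives the claim. ∎

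*Proof of (c).* Take $p=1$, $\mathcal L=\theta^2/2$, $\theta_0=R-1$ and $f=\mathbf 1[\theta\ge-1]$. Write $f_t=f(\theta_t)$. Its mean
$$q_t=\Phi\Big(\frac{1+\theta_0e^{-t}}{\sqrt{1-e^{-2t}}}\Big)$$
is decreasing and exceeds $0.8$. For $s<t\le T$,
$$\begin{aligned}V-\tfrac12\mathbb E[(f_s-f_t)^2]&=(q_s-\tfrac12)(q_t-\tfrac12)-(q_T-\tfrac12)^2+\mathbf{Cov}(f_s,f_t)\\&\ge0.3\,(q_s-q_T)+\mathbf{Cov}(f_s,f_t).\end{aligned}$$

The first term is nonnegative, and it is at least $ce^{-N/j}$ if $s\le\ln R+N/j$.

The covariance equals the integral of the standard bivariate normal density at the two standardized thresholds, as its correlation parameter runs from 0 to $\operatorname{corr}(\theta_s,\theta_t)$. It is therefore nonnegative. If $s\ge\ln R$ and $t-s\le N/j$, the thresholds are bounded and the correlation is at least $ce^{-N/j}$. The covariance is then also at least $ce^{-N/j}$.

Any $j$ checkpoints contain a pair of one of these two kinds. Averaging over $j$-element subsets shows that at least a $1/\binom j2$ fraction of all pairs are of these kinds. The sample variance is the average of $\frac12(f_s-f_t)^2$ over all pairs, so its mean is at most $V-cj^{-2}e^{-N/j}$. ∎
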